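\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\rr}{\mathtt{r}}
\newcommand{\fr}{\mathtt{f}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Stochastic Online Linear Regression:\\ the Forward Algorithm without Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time-uniform, high probability regret bound of Ouhamma, Maillard and Perchet for the \emph{forward} algorithm under sub-Gaussian noise. We prove it, with the same leading term and an explicit remainder, by completing a square and applying Markov's inequality to one random variable. The proof needs no confidence ellipsoid, no martingale and no union bound. It does not use independence either, so the bound extends to arbitrarily dependent noise, where \emph{ridge} regression can have linear regret. Two separate complements sharpen the rate and recover the companion bound for ridge regression.
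\end{abstract}

\section{Introduction and preliminaries}

The \emph{forward} algorithm of Vovk \cite{vovk} and of Azoury and Warmuth \cite{aw} was designed to predict bounded labels chosen by an adversary. Ouhamma, Maillard and Perchet \cite{omp} showed that it also predicts well when the labels are \emph{stochastic} and \emph{unbounded}, for any value of the regularization parameter. Their proof goes through estimation: the parameter is first located in a confidence ellipsoid, and the regret is then bounded round by round. We show that estimation can be skipped. It is enough to compare each squared noise with a suitable threshold, and to check that the weighted excesses, summed over all time, have a small expectation.

\paragraph{Setup:} In round $t\ge1$ the learner sees $x_t\in\mathbb{R}^d$, predicts $\hat y_t$, and then sees
\[
y_t=x_t^\top\theta_*+\epsilon_t,\qquad \|\theta_*\|_2\le S .
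\]
Its loss is $\ell_t=(\hat y_t-y_t)^2$, and a fixed parameter has cumulative loss $L_T(\theta)=\sum_{t\le T}(x_t^\top\theta-y_t)^2$. As in \cite{omp}, the regret is
\[
\bar R_T=\sum_{t\le T}\ell_t-L_T(\theta_*).
\]
Superscripts $\rr$ and $\fr$ indicate the algorithm. We fix $\lambda,\sigma>0$ and $\delta\in(0,1)$, and write
\[
G_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad b_t=\sum_{s\le t}y_sx_s,\qquad h_t=x_t^\top G_t^{-1}x_t,\qquad N_T=\sum_{t\le T}h_t\epsilon_t^2,
\]
\[
X=\max_{t\le T}\|x_t\|_2,\qquad \Gamma_T=d\log\Big(1+\frac{TX^2}{\lambda d}\Big).
\]
Asymptotic notation refers to $T\to\infty$, with bounded features and all other parameters fixed. The following noise model contains the i.i.d.\ model of \cite{omp} and allows adaptive features.

\begin{assumption}[Sub-Gaussian noise]\label{as:mgf}
For some filtration $(\mathcal F_t)$, each $x_t$ is $\mathcal F_{t-1}$-measurable, each $\epsilon_t$ is $\mathcal F_t$-measurable, and $\E[e^{\gamma\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2\gamma^2/2}$ for all $\gamma\in\mathbb{R}$.
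\end{assumption}

By the Chernoff bound and the tower rule it implies the next condition, which is all that our main proof uses.

\begin{assumption}[Sub-Gaussian tails]\label{as:tail}
For all $t\ge1$ and $u\ge0$, \ $\PP(\epsilon_t^2>2\sigma^2u\mid x_1,\dots,x_t)\le 2e^{-u}$.
\end{assumption}

\paragraph{Online ridge regression:} The prediction is $x_t^\top\theta^\rr_{t-1}$, where $\theta^\rr_{t-1}=G_{t-1}^{-1}b_{t-1}$ minimizes $L_{t-1}(\theta)+\lambda\|\theta\|_2^2$.

\paragraph{The forward algorithm:} The penalty $(x_t^\top\theta)^2$ is added to this objective. The prediction becomes $x_t^\top\theta^\fr_{t-1}$, with $\theta^\fr_{t-1}=G_t^{-1}b_{t-1}$.

\paragraph{Related work} The proof in \cite{omp} has two probabilistic components, each obtained by the method of mixtures and a stopping time argument. One is the self-normalized inequality for vector martingales \cite{aps11}, from which a confidence ellipsoid for the forward estimate is derived. The other is a scalar self-normalized inequality \cite{aps12}, which handles the product of the noise and the prediction error.

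The closest later works replace the ellipsoid by a pathwise regret decomposition, as we do. Zhao, Zhou, He and Gu \cite{zhao} obtain regret $O(\sigma^2d\log T)$ for ridge regression with $\lambda$ of order $X^2$, and a lower bound of order $\sigma^2d\log(T/d)$. They combine a sub-exponential concentration inequality for a sum like $N_T$ with a high probability comparison between prediction error and regret. Emmenegger, Mutn\'y and Krause \cite{emk} bound the regret of follow-the-regularized-leader, and of a forward-type variant, in well-specified exponential families. They mix a supermartingale increment over a Gaussian in each round and apply Ville's inequality. The sum $N_T$ is already central to the asymptotic theory of Lai and Wei \cite{lw}. More recently, Chen, Qian, Rakhlin and Zhivotovskiy \cite{cqrz} studied the link between self-normalized martingales and regret for bounded labels.

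Our deterministic inequality is the classical one of \cite{vovk,aw}, which we reprove. Bounding a variable by a threshold plus its excess is also classical; Lai and Robbins \cite{lr} use it for maxima of dependent variables. Our contribution is to apply this device to $N_T$, with the running log-determinant as threshold. This replaces all the concentration tools above and yields exactly the leading term of \cite{omp}.

\paragraph{Paper outline and contributions:} Section~\ref{sec:existing} recalls the bounds to be proved. Section~\ref{sec:hp} states our version of the main theorem of \cite{omp}, Theorem~\ref{thm:forward}, whose entire proof is Appendix~\ref{ap:forward}. It also states a bound for ridge regression and two sharper rates. These complements are proved in Appendices~\ref{ap:sharp} and~\ref{ap:ridge}, and the main proof does not depend on them. We do not revisit the regret equivalence or the bandit applications of \cite{omp}.

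\section{Existing bounds and limitations}\label{sec:existing}

\subsection{Regret bounds (existing results)}

The leading term in \cite{omp} is
\begin{equation}\label{eq:Lambda}
\Lambda_T=2d\sigma^2\log\Big(1+\frac{TX^2}{\lambda d}\Big)\log\bigg(\frac{(1+TX^2/\lambda d)^{d/2}}{\delta/2}\bigg)
=\sigma^2\Gamma_T^2+2\sigma^2\Gamma_T\log\frac2\delta .
\end{equation}

\begin{theorem}[Theorem 3.3 of \cite{omp}]\label{thm:omp}
For i.i.d.\ $\sigma$-sub-Gaussian noise, there is an event of probability at least $1-\delta$ on which $\bar R^\fr_T\le\Lambda_T+o(\log(T)^2)$ for every $T$.
\end{theorem}

The companion result for ridge regression \cite[Theorem 3.2]{omp} has the same form, with $\Lambda_T$ multiplied by $\frac{X^2/\lambda}{\log(1+X^2/\lambda)}\ge1$.

\subsection{Limitation of the adversarial bound}

The adversarial analysis \cite{vovk,aw} shows that, on every sequence,
\[
\bar R^\fr_T\le\lambda S^2+\sum_{t\le T}h_ty_t^2\le\lambda S^2+\Gamma_T\max_{t\le T}y_t^2 .
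\]
As noted in \cite{omp}, the maximum grows with $T$. For i.i.d.\ Gaussian noise it is equivalent to $2\sigma^2\log T$, so the right-hand side is equivalent to $2d\sigma^2\log(T)^2$. Since $\Lambda_T\sim d^2\sigma^2\log(T)^2$, this suffices to first order for $d\ge2$, but it misses Theorem~\ref{thm:omp} by a factor of two for $d=1$. In no dimension does it go below $\log(T)^2$. The loss comes from the second inequality: a large label should only be charged with the weight $h_t$ of its own round.

\section{High probability bounds}\label{sec:hp}

\subsection{The forward algorithm}

Keeping the weights $h_t$ leads to an explicit form of Theorem~\ref{thm:omp}.

\begin{theorem}\label{thm:forward}
Under Assumption~\ref{as:tail}, with probability at least $1-\delta$, simultaneously for all $T\ge1$,
\begin{equation}\label{eq:main}
\bar R^\fr_T\le\lambda S^2+\Big(\sqrt{\Lambda_T+2\sigma^2}+XS\sqrt{\Gamma_T}\Big)^2 .
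\end{equation}
The right-hand side is $\Lambda_T+O(\log(T)^{3/2})$.
\end{theorem}

\begin{proof}[Proof (sketch)]
Completing a square reduces the problem to bounding $N_T$. We cut $\epsilon_t^2/2\sigma^2$ at the level $\log\det(G_{t-1}/\lambda)+\log(2/\delta)$. With weights $h_t$, the levels up to time $T$ add up to at most $\Lambda_T/2\sigma^2$. The expected excesses over all time telescope to at most $\delta$, and Markov's inequality concludes. Appendix~\ref{ap:forward} gives the complete argument.
\end{proof}

Theorem~\ref{thm:forward} thus contains Theorem~\ref{thm:omp}, with the same constant, the same dependence on $\delta$ and the same uniformity in time, for every $d$ and $\lambda$.

\begin{remark}[Dependent noise]\label{rem:dep}
For deterministic features, Assumption~\ref{as:tail} only restricts the marginal laws of the $\epsilon_t$. Ridge regression has no comparable guarantee in this generality. Take $d=\lambda=\sigma=1$ and $\theta_*=0$, and let every $\epsilon_t$ equal the same random sign $\epsilon$. Let $x_1=\dots=x_n=n^{-1/2}$ and $x_{n+1}=4$. Then $G_n=2$ and $b_n=\epsilon\sqrt n$, so ridge predicts $2\epsilon\sqrt n$ in round $n+1$, and
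\[
\bar R^\rr_{n+1}\ge(2\sqrt n-1)^2-(n+1)=3n-4\sqrt n .
\]
On the same data, the bound \eqref{eq:main} is $O(\log(n)^2)$.
\end{remark}

\subsection{Online ridge regression}

By Remark~\ref{rem:dep}, a bound for ridge regression must use more than the tails of the noise. Under Assumption~\ref{as:mgf}, the same completed square and two scalar supermartingales are enough.

\begin{theorem}\label{thm:ridge}
Under Assumption~\ref{as:mgf}, with probability at least $1-\delta$, simultaneously for all $T\ge1$,
\[
\bar R^\rr_T\le\Big(2+\frac{4X^2}{\lambda}\Big)\Big(\lambda S^2+\sigma^2\Gamma_T+6\sigma^2\log\frac2\delta\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{ap:ridge}. The bound is $O(\log T)$ for every $\lambda>0$, so it implies Theorem~3.2 of \cite{omp}. The comparison is uniform in $\delta$: as soon as $\Gamma_T\ge6+12X^2/\lambda$, the bound is at most $\Lambda_T+(2\lambda+4X^2)S^2$.

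\subsection{Tightness of the bounds}

Section~3.3 of \cite{omp} indicates that the confidence sets of \cite{tir} lower the rate to $\log T\log\log T$. In our proof, this rate only requires another threshold. If a supermartingale is allowed, the iterated logarithm disappears too.

\begin{theorem}\label{thm:sharp}
The bound \eqref{eq:main} holds, with probability at least $1-\delta$ and for all $T\ge1$, with $\Lambda_T+2\sigma^2$ replaced by
\begin{enumerate}
\item[(i)] $2\sigma^2+2\sigma^2\Gamma_T\log\big(2(1+\Gamma_T)^2/\delta\big)$, under Assumption~\ref{as:tail};
\item[(ii)] $\sigma^2\Gamma_T+2\sigma^2\log(1/\delta)$, under Assumption~\ref{as:mgf}.
\end{enumerate}
\end{theorem}

Both parts are proved in Appendix~\ref{ap:sharp}. Part (i) gives regret $O(d\sigma^2\log T\log\log T)$. Part (ii) uses the Gaussian mixing found in \cite{emk} and gives $O((\sigma+XS)^2d\log T)$. When $XS=O(\sigma)$, this is the order of the lower bound on expected regret in \cite{zhao}.

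\section{Conclusion}

The high probability regret bound of the forward algorithm follows from its pathwise inequality and one first moment computation. The bound does not rely on concentration of the estimate around $\theta_*$, and it survives any dependence between the noise variables. Ridge regression lacks this property, which adds a reason to follow the recommendation of \cite{omp} and prefer the forward algorithm.

\begin{thebibliography}{99}\small

\bibitem{aps11} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem{aps12} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Online-to-confidence-set conversions and application to sparse stochastic bandits. \emph{AISTATS}, 2012.

\bibitem{aw} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43:211--246, 2001.

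\bibitem{cqrz} F.~Chen, J.~Qian, A.~Rakhlin and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

\bibitem{emk} N.~Emmenegger, M.~Mutn\'y and A.~Krause. Likelihood ratio confidence sets for sequential decision making. \emph{NeurIPS}, 2023. arXiv:2311.04402.

\bibitem{lr} T.~L. Lai and H.~Robbins. Maximally dependent random variables. \emph{Proceedings of the National Academy of Sciences}, 73:286--288, 1976.

\bibitem{lw} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10:154--166, 1982.

\bibitem{omp} R.~Ouhamma, O.-A. Maillard and V.~Perchet. Stochastic online linear regression: the forward algorithm to replace ridge. \emph{NeurIPS}, 2021. arXiv:2111.01602.

\bibitem{tir} A.~Tirinzoni, M.~Pirotta, M.~Restelli and A.~Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. \emph{NeurIPS}, 2020.

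\bibitem{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{vovk} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69:213--248, 2001.

\bibitem{zhao} H.~Zhao, D.~Zhou, J.~He and Q.~Gu. Optimal online generalized linear regression with stochastic noise and its application to heteroscedastic bandits. \emph{ICML}, 2023. arXiv:2202.13603.

\bibitem{zv} F.~Zhdanov and V.~Vovk. Competing with Gaussian linear experts. arXiv:0910.4683, 2009.

\end{thebibliography}

\appendix

\section{Analysis of the forward algorithm}\label{ap:forward}

This appendix proves Theorem~\ref{thm:forward} from the definitions. The first two steps are deterministic and classical.

\medskip\noindent\underline{First step:} completing the square. The function $F_t(\theta)=L_t(\theta)+\lambda\|\theta\|_2^2$ equals $\theta^\top G_t\theta-2b_t^\top\theta$ plus a constant. Hence, with $m_t=\min F_t$,
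\begin{equation}\label{eq:square}
F_t(\theta)=m_t+(G_t\theta-b_t)^\top G_t^{-1}(G_t\theta-b_t).
\end{equation}
At $\theta=\theta^\fr_{t-1}$ we have $G_t\theta-b_t=-y_tx_t$, so
\[
m_{t-1}+\ell^\fr_t\le F_{t-1}(\theta)+\ell^\fr_t=F_t(\theta)=m_t+h_ty_t^2 .
\]
Summing over $t$, and using $m_0=0$ and $m_T\le L_T(\theta_*)+\lambda S^2$, gives
\begin{equation}\label{eq:path}
\bar R^\fr_T\le\lambda S^2+\sum_{t\le T}h_ty_t^2 .
\end{equation}

\noindent\underline{Second step:} the weights. Let $D_t=\log\det(G_t/\lambda)$, so that $D_0=0$. Since $\det(G_t^{-1}G_{t-1})=\det(I-G_t^{-1}x_tx_t^\top)=1-h_t$,
\begin{equation}\label{eq:h}
0\le h_t=1-e^{-(D_t-D_{t-1})}\le D_t-D_{t-1}.
\end{equation}
The eigenvalues of $G_T/\lambda$ have mean at most $1+TX^2/\lambda d$, so $D_T\le\Gamma_T$ by the AM--GM inequality. In particular, $\sum_{t\le T}h_t\le\Gamma_T$.

\medskip\noindent\underline{Third step:} Markov's inequality. Define the thresholds and the total weighted excess by
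\[
a_t=D_{t-1}+\log\frac2\delta,\qquad Z=\sum_{t=1}^\infty h_t\Big(\frac{\epsilon_t^2}{2\sigma^2}-a_t\Big)_+ ,
\]
where $u_+=\max(u,0)$. Both $h_t$ and $a_t$ are nonnegative functions of $x_1,\dots,x_t$. Given these features, by Assumption~\ref{as:tail} and \eqref{eq:h}, the $t$-th term of $Z$ has expectation
\[
h_t\int_{a_t}^\infty\PP\big(\epsilon_t^2>2\sigma^2u\mid x_1,\dots,x_t\big)\,du\le2h_te^{-a_t}=\delta\big(e^{-D_{t-1}}-e^{-D_t}\big).
\]
These bounds telescope, so $\E Z\le\delta$. By Markov's inequality, $Z\le1$ with probability at least $1-\delta$.

\medskip\noindent\underline{Proof aggregation:} By \eqref{eq:h}, $2h_tD_{t-1}\le(D_t-D_{t-1})(D_t+D_{t-1})=D_t^2-D_{t-1}^2$. Therefore, on the event $\{Z\le1\}$, for every $T$,
\[
N_T\le2\sigma^2\Big(\sum_{t\le T}h_ta_t+Z\Big)\le\sigma^2D_T^2+2\sigma^2D_T\log\frac2\delta+2\sigma^2\le\Lambda_T+2\sigma^2 .
\]
Since $|y_t|\le|\epsilon_t|+XS$, the triangle inequality in $\mathbb{R}^T$ turns \eqref{eq:path} into
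\begin{equation}\label{eq:reduction}
\bar R^\fr_T\le\lambda S^2+\Big(\sqrt{N_T}+XS\sqrt{\Gamma_T}\Big)^2,
\end{equation}
and \eqref{eq:main} follows. Expanding the square gives the stated remainder, because $\Gamma_T=O(\log T)$ and $\Lambda_T=O(\log(T)^2)$. \qed

\section{Sharper rates}\label{ap:sharp}

We prove Theorem~\ref{thm:sharp}. As \eqref{eq:reduction} holds on every sequence, only $N_T$ has to be bounded.

\medskip\noindent\underline{Part (i):} Run the third step of Appendix~\ref{ap:forward} with $a_t=\log\big(2(1+D_t)^2/\delta\big)$. By \eqref{eq:h},
\[
2h_te^{-a_t}\le\delta\,\frac{D_t-D_{t-1}}{(1+D_t)^2}\le\delta\Big(\frac1{1+D_{t-1}}-\frac1{1+D_t}\Big),
\]
so again $Z\le1$ with probability at least $1-\delta$. The thresholds are nondecreasing, so on this event $N_T\le2\sigma^2(D_Ta_T+1)$ for all $T$. We conclude with $D_T\le\Gamma_T$.

\medskip\noindent\underline{Part (ii):} We use Ville's inequality \cite{ville}: a nonnegative supermartingale with $W_0=1$ satisfies $\PP(\sup_TW_T\ge1/\delta)\le\delta$. Let $g$ be an independent standard Gaussian variable. By Tonelli's theorem, Assumption~\ref{as:mgf} and \eqref{eq:h},
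\[
\E\big[e^{h_t\epsilon_t^2/2\sigma^2}\mid\mathcal F_{t-1}\big]
=\E\big[e^{g\sqrt{h_t}\,\epsilon_t/\sigma}\mid\mathcal F_{t-1}\big]
\le\E\big[e^{h_tg^2/2}\mid\mathcal F_{t-1}\big]
=\frac1{\sqrt{1-h_t}}=e^{(D_t-D_{t-1})/2}.
\]
Thus $W_T=\exp(N_T/2\sigma^2-D_T/2)$ is a supermartingale. With probability at least $1-\delta$, for all $T$,
\begin{equation}\label{eq:ville}
N_T\le\sigma^2\Gamma_T+2\sigma^2\log(1/\delta),
\end{equation}
which is the required bound. \qed

\section{Ridge regression analysis}\label{ap:ridge}

We prove Theorem~\ref{thm:ridge}. Let $e_t=x_t^\top(\theta^\rr_{t-1}-\theta_*)$, so that $\ell^\rr_t=(e_t-\epsilon_t)^2$, and set
\[
Q_T=\sum_{t\le T}(1-h_t)e_t^2,\qquad M_T=\sum_{t\le T}(1-h_t)e_t\epsilon_t .
\]
Comparing the prediction error with the regret is an idea of \cite{aps12}, also used in \cite{zhao}. Here the weights $1-h_t$ make the comparison work for every $\lambda$.

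\medskip\noindent\underline{First step:} completing the square. At $\theta=\theta^\rr_{t-1}$ we have $F_{t-1}(\theta)=m_{t-1}$ and $G_t\theta-b_t=(x_t^\top\theta-y_t)x_t$. So \eqref{eq:square} reads $m_{t-1}+\ell^\rr_t=m_t+h_t\ell^\rr_t$. Summing gives a known identity \cite{aw,zv}, and with it the bound
\[
\sum_{t\le T}(1-h_t)\ell^\rr_t=m_T\le\sum_{t\le T}\epsilon_t^2+\lambda S^2 .
\]
We rearrange this inequality in two ways:
\begin{gather}
Q_T-2M_T\le\lambda S^2+N_T,\label{eq:ra}\\
\bar R^\rr_T\le\lambda S^2+\sum_{t\le T}h_t\ell^\rr_t\le\lambda S^2+2N_T+\frac{2X^2}{\lambda}Q_T .\label{eq:rb}
\end{gather}
The last step uses $\ell^\rr_t\le2\epsilon_t^2+2e_t^2$ and
\[
\frac{h_t}{1-h_t}=\frac{\det G_t}{\det G_{t-1}}-1=x_t^\top G_{t-1}^{-1}x_t\le\frac{X^2}{\lambda}.
\]

\noindent\underline{Second step:} the cross term. The variable $\gamma_t=(1-h_t)e_t/2\sigma^2$ is $\mathcal F_{t-1}$-measurable, and $\sigma^2\gamma_t^2/2\le(1-h_t)e_t^2/8\sigma^2$. By Assumption~\ref{as:mgf}, $\exp\big((4M_T-Q_T)/8\sigma^2\big)$ is then a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$, for all $T$,
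\begin{equation}\label{eq:rc}
4M_T-Q_T\le8\sigma^2\log(2/\delta).
\end{equation}

\noindent\underline{Proof aggregation:} With probability at least $1-\delta$, both \eqref{eq:rc} and \eqref{eq:ville} at level $\delta/2$ hold for all $T$. Let $B_T=\lambda S^2+\sigma^2\Gamma_T+6\sigma^2\log(2/\delta)$. Adding \eqref{eq:rc} to twice \eqref{eq:ra} gives
\[
Q_T\le2\lambda S^2+2N_T+8\sigma^2\log(2/\delta)\le2B_T .
\]
We also have $\lambda S^2+2N_T\le2B_T$, so \eqref{eq:rb} yields $\bar R^\rr_T\le(2+4X^2/\lambda)B_T$. \qed

\end{document}
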